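# A short proof of the well-posedness of the shooting algorithm with several state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a shorter, self-contained proof of the main theorem of Bonnans and Hermant (2009c). The theorem concerns an extremal with a continuous control and finitely many junction times, each interior to the time interval and belonging to a single constraint. Under linear independence of the active constraints, nontangential junctions and second order sufficient conditions, it states that the Jacobian of the shooting mapping is invertible, and it expresses the inverse through a linear quadratic problem. Our proof rests on one uniqueness lemma for multipliers, obtained by examining the last point of their support. It does not need the surjectivity of the linearized constraints, the conversion formulas between classical and alternative multipliers, or an existence theorem for the linear quadratic problem.

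**Keywords:** optimal control, state constraints, shooting algorithm, uniqueness of multipliers.

## 1. Introduction

Shooting methods for state-constrained optimal control problems solve the alternative optimality system. In this system, a constraint active on an interval is represented by the first of its time derivatives that involves the control, together with point conditions at the entry time. The idea goes back to Bryson, Denham and Dreyfus (1963) and Jacobson, Lele and Speyer (1971). Maurer (1979) related the resulting multipliers to those of Pontryagin's principle.

The algorithm is called well-posed when the Jacobian of the shooting mapping is invertible at the solution, so that Newton's method converges locally. This property was linked to second order optimality conditions by Malanowski and Maurer (1998) for first order constraints, and by Bonnans and Hermant (2007, 2009b) for higher orders.

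Our subject is Theorem 4 of Bonnans and Hermant (2009c), a paper that we call BH. For a continuous control and finitely many distinct junction times, and under the hypotheses (A1)-(A4) below, it establishes well-posedness and gives formulas for the inverse of the Jacobian. Besides the linearization of the shooting equations, the proof in BH has three ingredients:

- The linearized constraint operator is onto. The proof of this fact is referred to Bonnans and Hermant (2009b).
- The classical and alternative quadratic costs agree. This is checked by repeated integration by parts, using the relations between the jumps of the two families of multipliers.
- The tangent linear quadratic problem has a solution and a multiplier in Hilbert space.

We prove the same theorem without the first ingredient, and obtain the other two from a single observation. The classical multiplier, the alternative multiplier and the multipliers of the tangent problem are all distributions supported in the contact set. Such a distribution is zero if it annihilates the linearized constraints (Lemma 1). By causality, it suffices to test it near the last point of its support, where one feedback law does the job. It follows that the classical and alternative Lagrangians are the same function, so their Hessians agree without computation. It also follows that the optimality system of the tangent problem has at most one solution. Existence then comes from the fact that an injective square matrix is invertible.

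Several elements are borrowed. Proving injectivity of the Jacobian through a tangent quadratic problem is the usual strategy; see Bonnans and Hermant (2007, 2009b) and, for singular arcs, Aronna, Bonnans and Martinon (2013). Prescribing the highest derivative of the active constraints, as our feedback does, is the local step of the known surjectivity proofs. Uniqueness of multipliers is usually deduced from surjectivity, as in Bonnans, de la Vega and Dupuis (2013). Differentiating a Lagrangian by means of the costate is standard, and Lemma 3 condenses Lemma 7 of BH. Our contribution is the direct proof of uniqueness for distributions, and its use to remove the ingredients listed above.

Section 2 sets up the shooting equations. Section 3 contains the uniqueness lemma and the comparison of the two Lagrangians. The theorem is stated and proved in Section 4. We rely only on elementary analysis, the implicit function theorem, and the smooth dependence of solutions of differential equations on their data.

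**Notation.** The value of a function $x$ at time $t$ is $x_t$, its one-sided limits are $x_{t^\pm}$, and $[x_t]:=x_{t^+}-x_{t^-}$. Costates and multipliers are row vectors. Subscripts $u$, $y$ denote partial derivatives. For functions of $(u,y)$, the symbol $D$ is the derivative in $(u,y)$, multipliers being fixed. Omitted arguments are those of the reference extremal. A quadratic form and its symmetric bilinear form share the same symbol.

## 2. The shooting algorithm

### 2.1. Framework

The problem is

$$
\begin{cases}
\text{Min } J(u):=\displaystyle\int_0^T \ell(u_t,y_t)\,\mathrm dt+\phi(y_T);\\
\dot y_t=f(u_t,y_t),\quad y_0=y^0;\qquad g_i(y_t)\le 0,\quad t\in[0,T],\ 1\le i\le r.
\end{cases}
\tag{1}
$$

The data are $C^\infty$ and $f$ is Lipschitz. The state $y(u)$ is then a $C^\infty$ function of the control, from $\mathcal U:=L^\infty(0,T;\mathbb R^m)$ to $\mathcal Y:=W^{1,\infty}(0,T;\mathbb R^n)$.

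Each constraint has a finite order $q_i\ge1$. This means that the functions

$$
g_i^{(0)}:=g_i,\qquad g_i^{(j+1)}:=g^{(j)}_{i,y}\,f,\quad 0\le j<q_i,
\tag{2}
$$

depend only on $y$ up to index $q_i-1$, while $G_i:=g_i^{(q_i)}$ depends on $u$. Along a trajectory they are the successive time derivatives of $g_i(y_t)$. The classical and alternative Hamiltonians are

$$
H(u,y,p):=\ell(u,y)+pf(u,y),\qquad H^q(u,y,p^q,\eta^q):=H(u,y,p^q)+\eta^qG(u,y).
$$

### 2.2. The shooting equations

Let $\mathcal T\subset(0,T)$ be a finite set of *junction times*. The components of $[0,T]\setminus\mathcal T$ are the *arcs*. Each $\tau\in\mathcal T$ is an entry, exit or touch point of exactly one constraint. In any formula about $\tau$, the index of this constraint is written $i$.

The entry and exit points of constraint $i$ are the ends of disjoint closed intervals, its *boundary arcs*, whose union is $\mathcal I_b^i$. Its touch points form a set $\mathcal T_{to}^i$ disjoint from $\mathcal I_b^i$, and $\mathcal T_{to}:=\bigcup_i\mathcal T^i_{to}$. As in BH, touch points of first order constraints are not shooting variables, so $\mathcal T^i_{to}=\emptyset$ if $q_i=1$.

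To treat all junctions at once, we attach to $\tau$ an integer $k_\tau$, a function $\psi_\tau$ and a side $\tau^*$:

| type of $\tau$ | $k_\tau$ | $\psi_\tau$ | $\tau^*$ |
|---|---|---|---|
| entry | $q_i$ | $G_i$ | $\tau^-$ |
| exit | $0$ | $G_i$ | $\tau^+$ |
| touch | $1$ | $g_i^{(1)}$ | either |

The shooting parameter is $\theta=(p_0,\nu,\mathcal T)$, where $\nu=(\nu_\tau^j)_{\tau\in\mathcal T,\,1\le j\le k_\tau}$. We put $\nu^j_\tau:=0$ for all other $j$, and

$$
S_\tau(y):=\sum_{j=1}^{k_\tau}\nu_\tau^j\,g_i^{(j-1)}(y).
\tag{3}
$$

With $\theta$ we associate the following system, whose unknowns are continuous on each arc up to its ends:

$$
\dot y=f,\qquad -\dot p^q=H^q_y,\qquad H^q_u=0\qquad\text{on each arc},
\tag{4}
$$

$$
G_i=0\ \text{ on }\mathcal I_b^i\setminus\mathcal T,\qquad \eta^q_i=0\ \text{ outside }\mathcal I_b^i,
\tag{5}
$$

$$
y_0=y^0,\qquad p^q_0=p_0,\qquad [y_\tau]=0,\qquad [p^q_\tau]=-S_\tau'(y_\tau),\quad\tau\in\mathcal T.
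\tag{6}
$$

The *shooting mapping* is

$$
\mathcal F(\theta):=\Big(p^q_T-\phi'(y_T),\ \ \big(g_i^{(j-1)}(y_\tau)\big)_{\tau\in\mathcal T,\,1\le j\le k_\tau},\ \ \big(\psi_\tau(u_{\tau^*},y_\tau)\big)_{\tau\in\mathcal T}\Big).
\tag{7}
$$

It has as many components as $\theta$. A *shooting extremal* is a solution of (4)-(6) for which (7) vanishes.

We fix a shooting extremal $(\bar u,\bar y,\bar p^q,\bar\eta^q)$, with parameter $\bar\theta$, and use $\nu$ and $\mathcal T$ for the components of $\bar\theta$. Set

$$
\Delta_i:=\{t:\ g_i(\bar y_t)=0\},\qquad I(t):=\{i:\ t\in\Delta_i\}.
$$

The shooting equations give $\mathcal I_b^i\cup\mathcal T^i_{to}\subset\Delta_i$. As in BH, we suppose that $I(T)=\emptyset$. Our first hypothesis is:

**(A1)** The control $\bar u$ is continuous, and for every $t\in[0,T]$ the vectors $G_{i,u}(\bar u_t,\bar y_t)$, $i\in I(t)$, are linearly independent.

## 3. Multipliers

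### 3.1. Uniqueness

For $v\in\mathcal V:=L^2(0,T;\mathbb R^m)$, let $z=z(v)$ solve

$$
\dot z=f_uv+f_yz,\qquad z_0=0,
\tag{8}
$$

and set $(Lv)_{i,t}:=g_i'(\bar y_t)z_t$. By (2) and (8), the time derivative of $g_{i,y}^{(j)}z$ is $Dg_i^{(j+1)}(v,z)$ for $j<q_i$. Hence the time derivatives of $(Lv)_i$ are

$$
(Lv)_i^{(j)}=g_{i,y}^{(j)}z\quad(j<q_i),\qquad (Lv)_i^{(q_i)}=G_{i,u}v+G_{i,y}z.
\tag{9}
$$

So $L$ maps $\mathcal V$ continuously into

$$
X:=\prod_{i=1}^rX_i,\qquad X_i:=\{h\in W^{q_i,2}(0,T):\ h^{(j)}_0=0\text{ for }j<q_i\}.
$$

We regard multipliers as elements $\mu=(\mu_1,\dots,\mu_r)$ of $X^*$. As for distributions, $t\in\operatorname{supp}\mu_i$ if every neighborhood of $t$ in $[0,T]$ contains the support of some $h\in X_i$ with $\langle\mu_i,h\rangle\ne0$. This set is closed. By a partition of unity, $\mu_i$ annihilates every function that vanishes near $\operatorname{supp}\mu_i$.

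**Lemma 1.** *Assume (A1). Let $\mu\in X^*$ satisfy $\operatorname{supp}\mu_i\subset\Delta_i$ for all $i$, and $\langle\mu,Lv\rangle=0$ for all $v\in\mathcal V$. Then $\mu=0$.*

*Proof.* Otherwise, let $s$ be the last point of $\bigcup_i\operatorname{supp}\mu_i$, and let $I:=I(s)$. Choose $\varepsilon>0$ so small that, on $N:=[s-\varepsilon,s+\varepsilon]\cap[0,T]$, no constraint outside $I$ is active and the matrix $G_{I,u}$ has a continuous right inverse $B_t$.

Let $h\in X$ have its support in $N$. Solve (8) with the linear feedback

$$
v_t:=B_t\big((h_{i,t}^{(q_i)})_{i\in I}-G_{I,y}z_t\big)\ \text{ on }N,\qquad v_t:=0\ \text{ elsewhere}.
$$

If $i\in I$, then (9) shows that $(Lv)_i$ and $h_i$ have the same derivative of order $q_i$ up to the right end of $N$, so they coincide up to that time. If $i\notin I$, then $\operatorname{supp}\mu_i$ lies strictly to the left of $N$, where both functions vanish. In either case $(Lv)_i=h_i$ near $\operatorname{supp}\mu_i$.

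Therefore $\langle\mu,h\rangle=\langle\mu,Lv\rangle=0$. Since $h$ was arbitrary, $s$ belongs to none of the supports, a contradiction. ∎

The shooting formulation retains only the following data on the constraints. Let $\mathcal W:=\prod_iL^2(\mathcal I_b^i)\times\prod_\tau\mathbb R^{k_\tau}$, identified with its dual, and define $E:X\to\mathcal W$ and $\mathcal A:\mathcal V\to\mathcal W$ by

$$
Eh:=\Big(\big(h_i^{(q_i)}|_{\mathcal I_b^i}\big)_{1\le i\le r},\ \big(h^{(j-1)}_{i,\tau}\big)_{\tau\in\mathcal T,\,1\le j\le k_\tau}\Big),\qquad \mathcal A:=EL.
\tag{10}
$$

Prescribing $Eh$ amounts to prescribing $h_i$ on each of its boundary arcs, through a Cauchy problem, and at each of its touch points. For a given $i$ these are disjoint compact subsets of $(0,T)$, and the pieces can be joined by polynomials. Hence $E$ is onto and $E^*$ is injective. Moreover, for $w\in\mathcal W$, the $i$th component of $E^*w$ is supported in $\mathcal I_b^i\cup\mathcal T^i_{to}\subset\Delta_i$.

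### 3.2. The two Lagrangians

A *classical multiplier* is a pair $(\bar p,\bar\eta)$ of functions of bounded variation such that

$$
-\mathrm d\bar p=H_y\,\mathrm dt+\sum_ig_i'\,\mathrm d\bar\eta_i,\qquad \bar p_T=\phi'(\bar y_T),\qquad H_u=0\ \text{a.e.},\qquad \operatorname{supp}\mathrm d\bar\eta_i\subset\Delta_i,
\tag{11}
$$

with $H$ evaluated at $(\bar u,\bar y,\bar p)$. The multiplier of a normal Pontryagin extremal has these properties. We shall not need the sign of $\mathrm d\bar\eta$. For $v\in\mathcal V$ and $z=z(v)$, set

$$
Q(v):=\int_0^TD^2H(v,z)^2\,\mathrm dt+\phi''(z_T,z_T)+\sum_i\int_0^Tg_i''(z,z)\,\mathrm d\bar\eta_i,
\tag{12}
$$

$$
Q_q(v):=\int_0^TD^2H^q(v,z)^2\,\mathrm dt+\phi''(z_T,z_T)+\sum_{\tau\in\mathcal T}S_\tau''(z_\tau,z_\tau).
\tag{13}
$$

**Lemma 2.** *Assume (A1), and let $(\bar p,\bar\eta)$ be a classical multiplier. Then $\mathrm d\bar\eta=E^*(\bar\eta^q,\nu)$ in $X^*$, and $Q=Q_q$. Furthermore, $H_{uu}$ and $H^q_{uu}$ have the same right limit at every $t\in[0,T)$.*

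*Proof.* Put $\mu:=\mathrm d\bar\eta$ and $\mu^q:=E^*(\bar\eta^q,\nu)$. The map $u\mapsto g(y(u))-g(\bar y)$ is smooth from $\mathcal U$ to $X$, with derivative $L$ at $\bar u$. For $\rho\in X^*$ let

$$
\mathcal L_\rho(u):=J(u)+\langle\rho,\ g(y(u))-g(\bar y)\rangle .
$$

Since $\dot y=f(u,y)$ when $y=y(u)$, the functions $\mathcal L_\mu$ and $\mathcal L_{\mu^q}$ are, up to constants, the values at $(u,y(u))$ of

$$
\Lambda(u,y):=\int_0^T\big(H(u,y,\bar p)-\bar p\,\dot y\big)\mathrm dt+\phi(y_T)+\sum_i\int_0^Tg_i(y)\,\mathrm d\bar\eta_i,
$$

$$
\Lambda_q(u,y):=\int_0^T\big(H^q(u,y,\bar p^q,\bar\eta^q)-\bar p^q\dot y\big)\mathrm dt+\phi(y_T)+\sum_\tau S_\tau(y_\tau).
$$

Let $\mathcal Y_0:=\{x\in\mathcal Y:\ x_0=0\}$. For $x\in\mathcal Y_0$ and $p$ of bounded variation, $\int p\,\dot x\,\mathrm dt=p_Tx_T-\int\mathrm dp\;x$. So (11) says that the derivative of $\Lambda$ at $(\bar u,\bar y)$ vanishes on $\mathcal U\times\mathcal Y_0$. Relations (4), (6) and $\bar p^q_T=\phi'(\bar y_T)$ say the same of $\Lambda_q$. The derivatives of $u\mapsto y(u)$ take their values in $\mathcal Y_0$. Hence the chain rule gives, for $v\in\mathcal U$,

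$$
\mathcal L_\mu'(\bar u)=\mathcal L_{\mu^q}'(\bar u)=0,\qquad \mathcal L''_\mu(\bar u)(v,v)=Q(v),\qquad \mathcal L''_{\mu^q}(\bar u)(v,v)=Q_q(v).
$$

Subtracting the first derivatives, we get $\langle\mu-\mu^q,Lv\rangle=0$ on $\mathcal U$, and on $\mathcal V$ by density. Lemma 1 yields $\mu=\mu^q$. The two Lagrangians are thus the same function, and $Q=Q_q$, again by density.

Finally, take $v=\varepsilon^{-1/2}\mathbf 1_{[t,t+\varepsilon]}\,e$ with $e\in\mathbb R^m$. Then $\|v\|_1$ and $\|z\|_\infty$ are $O(\varepsilon^{1/2})$. As $\varepsilon\downarrow0$, $Q(v)$ and $Q_q(v)$ tend to the right limits at $t$ of $H_{uu}(e,e)$ and $H^q_{uu}(e,e)$. ∎

Our second hypothesis is the strong Legendre-Clebsch condition:

**(A2)** There are a classical multiplier and $\alpha>0$ such that $H_{uu}(\bar u_t,\bar y_t,\bar p_{t^\pm})(e,e)\ge\alpha|e|^2$ for all $t$ and all $e\in\mathbb R^m$.

## 4. Well-posedness of the shooting algorithm

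### 4.1. Linearization

Assume (A1)-(A2). Given an arc, let $I$ be the set of indices $i$ such that $\mathcal I_b^i$ contains it. The Jacobian of the equations $H^q_u=0$, $G_I=0$ with respect to $(u,\eta^q_I)$ is

$$
\begin{pmatrix}H^q_{uu}&G_{I,u}^\top\\ G_{I,u}&0\end{pmatrix}.
\tag{14}
$$

By (A1), (A2) and Lemma 2, it is invertible on the closure of the arc. Near each point of the reference solution, the implicit function theorem therefore turns (4)-(5) into a smooth differential equation for $(y,p^q)$.

Going through the arcs from left to right, we obtain for $\theta$ near $\bar\theta$ a locally unique solution of (4)-(6). Its piece on each arc extends slightly beyond the ends as a $C^\infty$ function of $(t,\theta)$. Thus $\mathcal F$ is well defined and $C^\infty$ near $\bar\theta$, and we may set

$$
d_\tau:=\frac{\mathrm d}{\mathrm dt}\psi_\tau(\bar u_t,\bar y_t)\Big|_{t=\tau^*},\qquad\tau\in\mathcal T.
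\tag{15}
$$

At a touch point, $d_\tau=g_i^{(2)}(\bar u_\tau,\bar y_\tau)$.

Let $\omega=(\pi_0,\gamma,\sigma)$ be a variation of $\theta=(p_0,\nu,\mathcal T)$, with $\gamma^j_\tau:=0$ for $j>k_\tau$. Denote by $(v,z,\pi,\zeta)$ the derivative of $(u,y,p^q,\eta^q)$ in the direction $\omega$, taken on each arc at fixed $t$. These functions are smooth on each arc up to its ends, and $\pi$ has initial value $\pi_0$. They satisfy (8) on each arc, together with

$$
-\dot\pi=DH^q_y(v,z)+\pi f_y+\zeta G_y,
\tag{16}
$$

$$
0=DH^q_u(v,z)+\pi f_u+\zeta G_u,
\tag{17}
$$

$$
DG_i(v,z)=0\ \text{ on }\mathcal I_b^i\setminus\mathcal T,\qquad\zeta_i=0\ \text{ outside }\mathcal I_b^i.
\tag{18}
$$

**Lemma 3.** *Assume (A1)-(A2). Then $z$ is continuous, so that $z=z(v)$. At every $\tau\in\mathcal T$,*

$$
-[\pi_\tau]=z_\tau^\top S_\tau''+\sum_{j=1}^{q_i}\big(\gamma^j_\tau+\sigma_\tau\nu_\tau^{j-1}\big)g_{i,y}^{(j-1)}.
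\tag{19}
$$

*The derivative of the shooting mapping is*

$$
\mathcal F'(\bar\theta)\omega=\Big(\pi_T-z_T^\top\phi'',\ \ \big(g_{i,y}^{(j-1)}z_\tau\big)_{\tau,\,1\le j\le k_\tau},\ \ \big(D\psi_\tau(v_{\tau^*},z_\tau)+\sigma_\tau d_\tau\big)_{\tau}\Big).
\tag{20}
$$

*Proof.* The derivative of a quantity evaluated at the moving time $\tau^\pm$ is its derivative at fixed time plus $\sigma_\tau$ times its time derivative. Applied to $[y_\tau]=0$, this rule gives $[z_\tau]=-\sigma_\tau[f]$, which is zero because $\bar u$ is continuous. Applied to (7), it gives (20), because $g_i^{(j)}(\bar u_\tau,\bar y_\tau)=0$ for $1\le j\le k_\tau$ by $\mathcal F(\bar\theta)=0$. Applied to the costate jump in (6), it gives

$$
-[\pi_\tau]=z_\tau^\top S_\tau''+\sum_{j=1}^{q_i}\gamma_\tau^jg_{i,y}^{(j-1)}+\sigma_\tau\big(f^\top S_\tau''-[H^q_y]\big).
$$

To compute the last term, set $R:=\sum_{j=1}^{q_i-1}\nu_\tau^jg_i^{(j)}$, a function of $y$ alone. By (2),

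$$
S_\tau'(y)f(u,y)=R(y)+\nu_\tau^{q_i}G_i(u,y)\qquad\text{for all }(u,y).
\tag{21}
$$

The $u$-derivative of (21) shows that

$$
0=[H^q_u]=-S'_\tau f_u+[\bar\eta^q_\tau]G_u=[\bar\eta^q_\tau]G_u-\nu_\tau^{q_i}G_{i,u}.
$$

Only constraints in $I(\tau)$ occur here. By (A1), $\bar\eta_i^q$ jumps by $\nu_\tau^{q_i}$ and the other components do not jump. Hence $[H^q_y]=-S_\tau'f_y+\nu_\tau^{q_i}G_{i,y}$. The $y$-derivative of (21) now reads $f^\top S''_\tau-[H^q_y]=R'$, and (19) follows. ∎

### 4.2. Main result

The nontangential conditions are:

**(A3)** $d_\tau\ne0$ for all $\tau\in\mathcal T$.

The classical and alternative quadratic costs are

$$
\mathcal J(v):=Q(v)-\sum_{\tau\in\mathcal T_{to}}[\bar\eta_{i,\tau}]\frac{(g^{(1)}_{i,y}z_\tau)^2}{d_\tau},\qquad
\mathcal J_q(v):=Q_q(v)-\sum_{\tau\in\mathcal T_{to}}\nu^1_\tau\frac{(g^{(1)}_{i,y}z_\tau)^2}{d_\tau}.
$$

The critical cone $C_2$ consists of the $v\in\mathcal V$ such that, for each $i$, the function $(Lv)_i$ is nonpositive on $\mathcal I_b^i\cup\mathcal T^i_{to}$ and zero on $\operatorname{supp}\mathrm d\bar\eta_i$. The last hypothesis is:

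**(A4)** There is $\beta>0$ such that $\mathcal J(v)\ge\beta\|v\|_2^2$ for all $v\in C_2$.

By Lemma 2, the measure $\mathrm d\bar\eta_i$ is supported in $\{0\}\cup\mathcal I_b^i\cup\mathcal T_{to}^i$, and its mass at a touch point is $\nu_\tau^1$. Thus $\mathcal J=\mathcal J_q$. If $\mathcal Av=0$, then $(Lv)_i$ vanishes on that set, so $v\in C_2$. Consequently (A1)-(A4) imply

$$
\mathcal J_q(v)>0\qquad\text{for all }v\in\operatorname{Ker}\mathcal A\setminus\{0\}.
\tag{22}
$$

Let $\delta=(a^\top,b,c)$ be a vector with the same block structure as (7). Consider the problem

$$
(\mathcal P^\delta)\qquad\operatorname*{Min}_{v\in\mathcal V}\ \tfrac12\mathcal J_q(v)+l_\delta(v)\quad\text{subject to}\quad\mathcal Av=(0,b),
$$

where

$$
l_\delta(v):=a\cdot z_T+\sum_{\tau\in\mathcal T_{to}}c_\tau\nu^1_\tau\frac{g^{(1)}_{i,y}z_\tau}{d_\tau}.
$$

Its first order optimality system, with unknowns $v\in\mathcal V$ and $w=(\zeta,\lambda)\in\mathcal W$, is

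$$
\mathcal Av=(0,b),\qquad\mathcal J_q(v,\hat v)+l_\delta(\hat v)+\langle w,\mathcal A\hat v\rangle=0\quad\text{for all }\hat v\in\mathcal V.
\tag{23}
$$

We extend $\zeta_i$ by zero outside $\mathcal I_b^i$. The *costate* of a solution of (23) is the unique solution $\pi$ of the linear equation (16) with $z=z(v)$ and

$$
\pi_T=z_T^\top\phi''+a^\top,
\tag{24}
$$

$$
-[\pi_\tau]=z_\tau^\top S_\tau''+\sum_{j=1}^{k_\tau}\lambda_\tau^jg_{i,y}^{(j-1)},\qquad\tau\in\mathcal T\setminus\mathcal T_{to},
\tag{25}
$$

$$
-[\pi_\tau]=z_\tau^\top S_\tau''+\lambda^1_\tau g_i'+\nu^1_\tau\,\frac{c_\tau-g_{i,y}^{(1)}z_\tau}{d_\tau}\,g^{(1)}_{i,y},\qquad\tau\in\mathcal T_{to}.
\tag{26}
$$

At an exit point the right-hand side of (25) is zero.

**Theorem 1** (BH, Theorem 4). *Let a shooting extremal, as in Section 2.2, satisfy (A1)-(A4). Then $\mathcal F'(\bar\theta)$ is invertible.*

*For every $\delta$, system (23) has a unique solution $(v^\delta,\zeta^\delta,\lambda^\delta)$. The functions $v^\delta$ and $\zeta^\delta$ are smooth on each arc up to its ends, and $v^\delta$ is the unique solution of $(\mathcal P^\delta)$.*

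*Let $z^\delta$ and $\pi^\delta$ be the associated state and costate. The solution $\omega=(\pi_0,\gamma,\sigma)$ of $\mathcal F'(\bar\theta)\omega=\delta$ is given, for $\tau\in\mathcal T$ and $1\le j\le k_\tau$, by*

$$
\pi_0=\pi_0^\delta,\qquad
\sigma_\tau=\frac{c_\tau-D\psi_\tau(v^\delta_{\tau^*},z^\delta_\tau)}{d_\tau},\qquad
\gamma_\tau^j=\lambda_\tau^{\delta,j}-\nu_\tau^{j-1}\sigma_\tau,
\tag{27}
$$

*where $\nu^0_\tau=0$.*

*Proof.* a) *System (23) has at most one solution.* The difference $(v,w)$ of two solutions solves (23) with $\delta=0$. Taking $\hat v=v$ gives $\mathcal J_q(v)=0$, so $v=0$ by (22). Then $\langle E^*w,L\hat v\rangle=0$ for all $\hat v$. Lemma 1 gives $E^*w=0$, and hence $w=0$.

b) *Every $\omega$ produces a solution of (23) for $\delta:=\mathcal F'(\bar\theta)\omega$, and is recovered from it by (27).* Let $(v,z,\pi,\zeta)$ be the variations of Section 4.1, and set

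$$
\lambda_\tau^j:=\gamma_\tau^j+\sigma_\tau\nu_\tau^{j-1},\qquad 1\le j\le k_\tau.
$$

In view of (9) and (18), the three blocks of (20) give, respectively, (24), the constraint $\mathcal Av=(0,b)$, and the formula for $\sigma$ in (27). At an entry or exit point, (19) is (25). At a touch point, (19) has one further term, $\sigma_\tau\nu^1_\tau g^{(1)}_{i,y}$, and substituting the value of $\sigma_\tau$ gives (26).

Let $\hat v\in\mathcal V$ and $\hat z:=z(\hat v)$. By (8), (16) and (17), on each arc

$$
\frac{\mathrm d}{\mathrm dt}(\pi\hat z)=-D^2H^q\big((v,z),(\hat v,\hat z)\big)-\zeta\,DG(\hat v,\hat z).
$$

Integrating and summing over the arcs, we obtain

$$
\pi_T\hat z_T-\sum_\tau[\pi_\tau]\hat z_\tau+\int_0^T\Big(D^2H^q\big((v,z),(\hat v,\hat z)\big)+\zeta\,DG(\hat v,\hat z)\Big)\mathrm dt=0.
$$

Insert (24)-(26). The terms containing $v$ or $z$ add up to $\mathcal J_q(v,\hat v)$. Those containing $a$ or $c$ add up to $l_\delta(\hat v)$. Those containing $\zeta$ or $\lambda$ add up to $\langle(\zeta,\lambda),\mathcal A\hat v\rangle$. So $(v,\zeta,\lambda)$ solves (23), its costate is $\pi$, and (27) holds.

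c) *Conclusion.* Suppose that $\mathcal F'(\bar\theta)\omega=0$. By a), the solution produced in b) is zero. Its costate is then zero too, and (27) gives $\omega=0$. The square matrix $\mathcal F'(\bar\theta)$ is therefore invertible.

Every $\delta$ is thus of the form $\mathcal F'(\bar\theta)\omega$. Steps a) and b) give the existence, uniqueness and smoothness of the solution of (23), together with (27).

Finally, for $\hat v\in\operatorname{Ker}\mathcal A$, (23) shows that the cost of $v^\delta+\hat v$ exceeds that of $v^\delta$ by $\frac12\mathcal J_q(\hat v)$. By (22), $v^\delta$ is the unique minimizer. ∎

**Remark 1.** The correspondence with BH is as follows. Hypothesis (A1) is the continuity of $\bar u$ together with BH(24). Hypothesis (A2) is BH(87), which implies BH(25); the classical multiplier is that of the Pontryagin extremal fixed in Section 5 of BH. Hypotheses (A3) and (A4) are BH(142)-(144) and BH(86). Our (24)-(26) are BH(146)-(149), and our (27) contains BH(150)-(154). The sign of the terms in $\gamma$ in (19) agrees with BH(138); the opposite sign in BH(132) is a misprint.

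**Remark 2.** Hypotheses (A2) and (A4) serve only to make (14) invertible and to obtain (22). In step a) one may instead let $\hat v$ range over $\operatorname{Ker}\mathcal A$, and then it is enough that the bilinear form $\mathcal J_q$ have trivial kernel on that space. Hence, apart from the minimality of $v^\delta$, the theorem holds under (A1), (A3), the invertibility of (14) on the closed arcs, and this nondegeneracy condition. No classical multiplier is then needed.

**Remark 3.** As is known from Bonnans and Hermant (2007, 2009b), (A3) cannot be dropped at an entry or exit point $\tau$. To see this from Lemma 3, take $\sigma_\tau=1$, $\gamma_\tau^j=-\nu_\tau^{j-1}$ for $1\le j\le k_\tau$, and all other components of $\omega$ equal to zero. Then $(v,z,\pi,\zeta)=0$, and the only possibly nonzero entry of $\mathcal F'(\bar\theta)\omega$ is $d_\tau$. According to Remark 3 of BH, (A3) typically fails for boundary arcs of order greater than two. This limitation belongs to the theorem and is not affected by the present proof.
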